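\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{definition}{Definition}[section]
\newcommand{\tv}{\operatorname{tv}}
\newcommand{\PP}{\mathcal{P}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\E}{\mathbb{E}}

\begin{document}
\title{\bf The Power Method for Higher-order Markov Chains Is Minimax Optimal}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Momentum and extrapolation are widely used to speed up the power method for higher-order Markov chains and PageRank. We prove that they cannot lower its worst-case error, and neither can any other method that accesses the transition tensor through products with vectors. For every order and ergodicity coefficient, the smallest error that can be guaranteed after $k$ passes, uniformly in the dimension, is the probability that a Galton--Watson process survives $k$ generations. The power method attains it. The lower bound allows randomization, transposed and block products, exact arithmetic and unlimited computation, and it is new already for ordinary PageRank. Dimension $O(k^3)$ suffices against deterministic methods and $k^{O(k)}$ against randomized ones. Beyond the uniqueness threshold, polynomial dimension suffices against both. The residual, unlike the error, can be accelerated. For multilinear PageRank at the threshold, an anchored power method improves it from order $1/k$ to order $1/k^2$, within a factor four of the best possible.
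\end{abstract}

\section{Introduction}

A Markov chain of order $d=m-1$ on the states $\langle n\rangle=\{1,\ldots,n\}$ chooses its next state according to its last $d$ states. Such chains are used to model sequence data and to rank the nodes of networks. They are described by the following object.

\begin{definition}
A transition probability tensor of order $m$ and dimension $n$ is an array $\PP=(p_{iI})$, with $i\in\langle n\rangle$ and $I=(i_2,\ldots,i_m)\in\langle n\rangle^{d}$, in which every column $p_I=(p_{iI})_i$ is a probability vector.
\end{definition}

Li and Ng \cite{LiNg} modelled the long-run behaviour of the chain by a probability vector $x$ with
\begin{equation}\label{model}
x=T(x),\qquad T(x)=\PP x^{d}=\sum_I x_{i_2}\cdots x_{i_m}\,p_I .
\end{equation}
We call such a vector \emph{stationary}; one always exists by Brouwer's theorem. With $\tv(x,y)=\frac12\|x-y\|_1$, their ergodicity coefficient is
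\[
\delta_m=\min_{S\subset\langle n\rangle}\Big\{\min_I\sum_{i\in S}p_{iI}+\min_I\sum_{i\notin S}p_{iI}\Big\}=1-\max_{I,I'}\tv(p_I,p_{I'}).
\]
Fix $0<\theta<1$, put $\eta=\theta d$, and let $\mathcal C_n(\theta)$ be the class of tensors with $\delta_m\ge1-\theta$. For $\eta<1$ the stationary vector is unique and the power method converges to it \cite{LiNg}. The class contains the multilinear PageRank problems of Gleich, Lim and Yu \cite{GLY},
\begin{equation}\label{mpr}
p_I=\theta\hat p_I+(1-\theta)v,
\end{equation}
where $\hat\PP$ is any transition probability tensor and $v$ is a probability vector. The case $m=2$ is ordinary PageRank.

Much work has gone into accelerating the power method. Kamvar et al.\ \cite{Kamvar} introduced quadratic extrapolation for PageRank. For (\ref{model}), Liu, Li and Vong \cite{Liu} used relaxation, Cipolla, Redivo-Zaglia and Tudisco \cite{Cipolla} used the $\varepsilon$-algorithm, and Boubekraoui and Tahiri \cite{BT} used Newton--GMRES. Yu, Zhou and Lv \cite{YZL} proposed two momentum methods and a quadratic extrapolation method, and reported large savings on small benchmarks. Their convergence estimates, however, do not improve on the bound for the power method. This raises the question of how much acceleration can be guaranteed at all.

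The answer is given by a scalar recursion. Let
\begin{equation}\label{gw}
h(t)=\theta\big(1-(1-t)^d\big),\qquad q_0=1,\qquad q_{k+1}=h(q_k).
\end{equation}
Then $q_k$ is the probability of survival for $k$ generations in the Galton--Watson process with $d$ children with probability $\theta$ and none otherwise. It decreases strictly to a limit $q_\infty$. By classical results \cite{AN},
\[
q_k\sim c(\theta,d)\,\eta^k\ \ (\eta<1),\qquad q_k\sim\frac{2}{(d-1)k}\ \ (\eta=1),\qquad q_\infty>0\ \ (\eta>1).
\]
Our contributions are as follows.
\begin{itemize}
\item The power method has error at most $q_k$ after $k$ steps, and no method, randomized or not, guarantees less uniformly in $n$ (Theorem \ref{main}). For PageRank with $v$ given, the optimal error after $k$ passes is exactly $\theta^{k+1}$.
\item For $\eta>1$, the error $q_\infty$ persists for a number of randomized passes that is polynomial in $n$ (Theorem \ref{super}).
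\item For multilinear PageRank, an explicit anchored power method has exactly the optimal residual in a class that includes momentum and extrapolation methods. For $m\ge3$ and $\eta\le1$ it is within a factor four of every method (Theorem \ref{res}).
\end{itemize}

The closest earlier lower bounds are of two kinds. The first kind confines the iterates to the span of earlier ones and uses a chain example. Goyal and Grand-Cl\'ement \cite{GG} and Lee and Ryu \cite{LR} did this for value iteration, and Contreras and Cominetti \cite{CC} for nonexpansive maps. Such examples do not bind general methods, since one product with a generic vector reveals a whole permutation matrix. The second kind removes the span assumption by hiding the instance behind a rotation. This goes back to Nemirovsky and Yudin \cite{NY} and gives the exact complexity of Euclidean contractions \cite{PR}. It also underlies the recent bounds for randomized linear solvers of Derezi\'nski, Epperly and Meyer \cite{DEM} and Chen et al.\ \cite{Chen}. Rotations destroy nonnegativity and the $\ell_1$-norm, so these bounds do not apply to Markov chains. Local query bounds for PageRank, such as \cite{CWY}, count single edges, all of which one product can read. To our knowledge, no bound showing that the power method is optimal among general product methods was known, even for $m=2$.

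In place of rotations we use two devices. Against deterministic methods we combine the resisting oracle of \cite{NY} with rounding to a vertex of a polytope, as in \cite{BF}. Against randomized methods we adapt the round elimination argument for pointer chasing \cite{NW,GO}. A small Gaussian perturbation limits the information in an exact answer, an idea used in \cite{PW,SER}.

Section 2 recalls the existing methods and defines the model of computation. Section 3 presents the anchored method, and Section 4 contains the proofs. Section 5 evaluates the bounds, and Section 6 concludes.

We write $x(S)=\sum_{i\in S}x_i$, and $e_i$ and $\one$ for the unit vectors and the all-ones vector. Inequalities between arrays are entrywise, and logarithms are natural. The \emph{error} of a probability vector $x$ is $\tv(x,\bar x)$, where $\bar x$ is stationary. Its \emph{residual} is $\tv(x,T(x))$.

\section{The existing methods}

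The baseline is the following iteration.

\medskip\noindent\rule{\textwidth}{1pt}
\underline{\textbf{Algorithm 1: higher-order power method (HOPM) \cite{LiNg}}}\\
1. Choose a probability vector $x_0$.\\
2. For $j=1,\ldots,k$, set $x_j=T(x_{j-1})$.\\
3. Output $x_k$.\\
\rule{\textwidth}{1pt}

\medskip
The methods of \cite{YZL} periodically replace $x_j$ by one of
\[
x_j+\beta(x_{j-1}-x_{j-2}),\qquad x_j+\beta(x_j-x_{j-1}),\qquad \alpha_1x_j+\alpha_2x_{j-1}+\alpha_3x_{j-2},
\]
and then clip negative entries and renormalize. In the third case the weights come from a least-squares problem. These methods, like Anderson mixing and Newton--Krylov methods, see the tensor only through products with vectors. We allow every method of this type.

\begin{definition}
A \emph{product} is a vector obtained by multiplying $\PP$ by arbitrary real vectors in all modes but one. It is \emph{forward} if the free mode is the first. A \emph{$k$-pass method of width $b$} knows $m$, $n$ and $\theta$. In each of $k$ passes it requests $b$ products and receives their exact values. It then outputs a probability vector $\hat x$. The requests and the output are arbitrary measurable functions of the earlier answers and, if the method is \emph{randomized}, of random bits.
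\end{definition}

\noindent\textbf{Remark 1}. HOPM is a deterministic $k$-pass method of width one. A product with the Jacobian of $T$, or with its transpose, is a sum of $d$ products. For $m=2$ the products are $Px$ and $P^Ty$. Methods that work with all the individual entries, such as the solver of \cite{Cohen}, lie outside the model.

\begin{definition}
A method for (\ref{mpr}) that is given $v$ is \emph{support-respecting} if it uses only forward products, and every vector that it submits or outputs is supported in the union of the supports of $v$ and the answers from earlier passes.
\end{definition}

The three methods of \cite{YZL}, started at $v$, are support-respecting.

\section{An anchored power method}

Consider (\ref{mpr}) with $v$ given. For $r\ge0$ define
\begin{equation}\label{cj}
c_0=0,\qquad c_{j+1}=1-\theta+r+\theta c_j^{\,d}.
\end{equation}
The number $c_{k+1}$ is continuous, strictly increasing and unbounded as a function of $r$. At $r=0$ it equals $1-q_{k+1}<1$. Hence there is a unique $r_k>0$ for which $c_{k+1}=1$. For this value, $0=c_0<c_1<\cdots<c_{k+1}=1$.

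\medskip\noindent\rule{\textwidth}{1pt}
\underline{\textbf{Algorithm 2: anchored higher-order power method (AHOPM)}}\\
1. Compute $c_1,\ldots,c_{k+1}$ from (\ref{cj}) with $r=r_k$, and set $x_0=v$.\\
2. For $j=1,\ldots,k$, set $\omega_j=c_j^{\,d}/c_{j+1}$ and $x_j=\omega_jT(x_{j-1})+(1-\omega_j)v$.\\
3. Output $x_k$.\\
\rule{\textwidth}{1pt}

\medskip
\noindent\textbf{Remark 2}. We have $c_{j+1}-c_j^{\,d}=(1-\theta)(1-c_j^{\,d})+r_k>0$, so all iterates are probability vectors. The weights depend only on $\theta$, $m$ and $k$. The form of the step is Halpern's \cite{Halpern}, and its acceleration properties in other settings are studied in \cite{CC,LR,PR}. Our analysis relates it to the monotone iteration from zero for quadratic vector equations; see \cite{MP}.

\section{Convergence analysis and lower bounds}

We begin with three lemmas. The first sharpens the Lipschitz estimate of \cite{LiNg} by a standard coupling on trees; compare \cite{AB}.

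\begin{lemma}\label{coupling}
If $\PP\in\mathcal C_n(\theta)$, then $\tv(T(x),T(y))\le h(\tv(x,y))$ for all probability vectors $x,y$.
\end{lemma}
\textit{Proof}. Couple $x$ and $y$ optimally, independently in $d$ coordinates. This gives random tuples $I,I'$ that differ with probability $1-(1-\tv(x,y))^d$. Now $T(x)-T(y)=\E(p_I-p_{I'})$, and any two columns are at distance at most $\theta$. \hfill$\Box$

\medskip
The second lemma describes our hard instances. Divide $n=(k+1)N$ states into layers $V_1,\ldots,V_{k+1}$ of size $N$. Take a probability vector $v$ on $V_1$ and column-stochastic $N\times N$ matrices $P_1,\ldots,P_k$. Let $P$ be the $n\times n$ matrix that moves $V_t$ to $V_{t+1}$ by $P_t$ for $t\le k$ and fixes every state of $V_{k+1}$. Let $\ell(I)$ be the first entry of $I$ in the highest layer that $I$ meets. The \emph{layered tensor} is the instance of (\ref{mpr}) given by
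\begin{equation}\label{layered}
p_I=\theta Pe_{\ell(I)}+(1-\theta)v .
\end{equation}
For every probability vector $x$ it satisfies
\begin{equation}\label{tail}
T(x)(V_{t+1}\cup\cdots\cup V_{k+1})=h\big(x(V_t\cup\cdots\cup V_{k+1})\big),\qquad 1\le t\le k .
\end{equation}

\begin{lemma}\label{fixed}
The layered tensor has a unique stationary vector $\bar x$. Its restriction to $V_{k+1}$ is $q_kP_k\cdots P_1v$.
\end{lemma}
\textit{Proof}. Let $\bar x$ be stationary. By (\ref{tail}), its mass above layer $t$ is $q_t$ for $t\le k$. In particular, every layer has positive mass. Let $\nu_t$ be $\bar x$ conditioned on $V_t$. Draw the entries of $I$ independently from $\bar x$, and let $\alpha_t>0$ be the probability that $\ell(I)\in V_t$. The position selected by $\ell$ depends only on the layers of the entries. So, given this event, $\ell(I)$ has law $\nu_t$.

Stationarity now gives $\nu_1=v$ and $\nu_{t+1}=P_t\nu_t$ for $t<k$. On the last layer it gives
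\[
(q_k-\theta\alpha_{k+1})\,\nu_{k+1}=\theta\alpha_kP_k\nu_k .
\]
Summing the entries shows that the two scalar factors are equal, so $\nu_{k+1}=P_k\nu_k$. \hfill$\Box$

\medskip
The third lemma says that a bounded number of exact linear measurements per round cannot follow a random path faster than one step per round.

\begin{lemma}\label{path}
Let $J$ be a finite set. Let $s_1\in J$, the tables $f_1,\ldots,f_k:J\times\langle D\rangle\to J$ and the indices $i_1,\ldots,i_k\in\langle D\rangle$ be uniformly random, and put $s_{t+1}=f_t(s_t,i_t)$. Let $W_t=\Phi(f_t)+\gamma G_t$, where $\Phi$ is a fixed map into a Euclidean ball of radius $\Lambda$ about zero, $\gamma>0$, and $G_t$ is standard Gaussian. Assume that $s_1$ and all the $f_t,i_t,G_t$ are independent.

In each of $k$ rounds an observer selects, using its earlier observations, at most $B$ linear functionals of each $W_t$, and then sees their values. At the end of the first round it also sees $s_1$. Let $\pi$ be the conditional law of $s_{k+1}$ given all the observations, and let $u_J$ be uniform on $J$. Then
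\[
\E\,\tv(\pi,u_J)\le k\sqrt{\frac{kB\log(1+\Lambda^2/\gamma^2)}{4|J|D}} .
\]
\end{lemma}
\textit{Proof}. Define the blocks $Z_0=s_1$ and $Z_t=(f_t,G_t)$. Enlarge the observations by revealing $Z_{t-1}$ at the end of round $t$, and let $H_t$ be the enlarged history after that round. Put
\[
\Delta_t=\E\,\tv\big(\mathrm{Law}(s_{t+1}\mid H_t),u_J\big),\qquad \Delta_0=0 .
\]
By convexity it suffices to bound $\Delta_k$.

Each item of the history is a function of a single block and of earlier items. By induction, the blocks remain conditionally independent as the items are revealed, and an item changes only the conditional law of its own block. The indices $i_t$ are independent of all the blocks. Let $H_t'$ consist of $H_{t-1}$ and the round-$t$ measurements of $W_t,\ldots,W_k$. Then $H_t$ is equivalent to $(H_t',Z_{t-1})$, and
\begin{equation}\label{rect}
\mathrm{Law}(s_t\mid H_t')=\mathrm{Law}(s_t\mid H_{t-1}),\qquad \mathrm{Law}(f_t\mid H_t)=\mathrm{Law}(f_t\mid H_t').
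\end{equation}

We next bound the mutual information $\mathcal I(f_t;H_t')$ by the chain rule. Items of other blocks contribute nothing. Consider a measurement of $W_t$. We may replace its functional by the normalized component $w$ orthogonal to the earlier functionals of $W_t$, and omit it if this component is zero. Given $f_t$ and the past, $G_t$ is conditioned only on its inner products with those earlier functionals, so $\langle w,G_t\rangle$ is standard normal. The answer is therefore a signal of size at most $\Lambda$ plus independent $N(0,\gamma^2)$ noise. By the capacity bound for a Gaussian channel \cite{CT}, it contributes at most $\frac12\log(1+\Lambda^2/\gamma^2)$. Hence
\[
\mathcal I(f_t;H_t')\le\tfrac12kB\log(1+\Lambda^2/\gamma^2).
\]

Let $\tau(s,i)=\tv(\mathrm{Law}(f_t(s,i)\mid H_t'),u_J)$, and let $\bar\tau$ be its average over $J\times\langle D\rangle$. The entries of $f_t$ are independent and uniform, so $\sum_{s,i}\mathcal I(f_t(s,i);H_t')\le\mathcal I(f_t;H_t')$. The inequalities of Pinsker and Jensen give
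\[
\E\bar\tau\le\sqrt{\mathcal I(f_t;H_t')/(2|J|D)} .
\]
Given $H_t$, the pair $(s_t,i_t)$ is a function of $i_1,\ldots,i_t$ and so is independent of $f_t$. Convexity and the second identity in (\ref{rect}) give $\Delta_t\le\E\tau(s_t,i_t)$. The function $\tau$ is determined by $H_t'$ and takes values in $[0,1]$. The first identity in (\ref{rect}) therefore gives $\E\tau(s_t,i_t)\le\Delta_{t-1}+\E\bar\tau$. Summing over $t$ completes the proof. \hfill$\Box$

\medskip
We apply this lemma through the following smoothing. Let $M$ be column-stochastic with $N$ rows and at most $2N^2$ columns. For $0<\zeta<1$, $u=\one/N$ and a standard Gaussian matrix $G$, put
\begin{equation}\label{smooth}
\gamma=\frac{\zeta}{2N^2},\qquad W=(1-\zeta)M+\gamma G,\qquad \widetilde M=u\one^T+W-u\one^TW .
\end{equation}
The matrix $\widetilde M$ is an affine function of $W$, its columns sum to one, and
\[
\widetilde M-(1-\zeta)M=\zeta u\one^T+\gamma(G-u\one^TG).
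\]
If all entries of $G$ have modulus at most $N$, the right side is nonnegative. Thus, for $k$ such matrices,
\begin{equation}\label{good}
\Pr\big(\widetilde M_t\ge(1-\zeta)M_t\text{ for all }t\big)\ge1-4kN^3e^{-N^2/2}.
\end{equation}
Since $\|M\|_F^2\le2N^2$, we may take $\Lambda^2=2N^2$. The bound of Lemma \ref{path} is then at most
\begin{equation}\label{Delta}
\Delta=k\sqrt{\frac{kB\log(3N^3/\zeta)}{2|J|D}} .
\end{equation}

\subsection{Optimality of HOPM}

\begin{theorem}\label{main}
Let $m\ge2$, $k,b\ge1$ and $0<\theta,\varepsilon<1$. There is an absolute constant $C$ for which the following hold.
\begin{enumerate}
\item[(a)] For every $\PP\in\mathcal C_n(\theta)$, every $x_0$ and every stationary $\bar x$, HOPM satisfies $\tv(x_k,\bar x)\le q_k$.
\item[(b)] If $n\ge26bk^3/\varepsilon^2$, every deterministic $k$-pass method of width $b$ has error at least $(1-\varepsilon)q_k$ on some tensor in $\mathcal C_n(\theta)$.
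\item[(c)] If $n\ge(2bk/\varepsilon)^{Ck}$, every randomized $k$-pass method of width $b$ has error at least $(1-\varepsilon)q_k$, with probability at least $1-\varepsilon$, on some tensor in $\mathcal C_n(\theta)$.
\end{enumerate}
The tensors in (b) and (c) have the form (\ref{mpr}) and a unique stationary vector. For problem (\ref{mpr}) with $v$ given in advance, and with $x_0=v$, the same statements hold with $k+1$ in place of $k$ in $q_k$ and in the bounds on $n$.
\end{theorem}
\textit{Proof}. Part (a) follows from Lemma \ref{coupling}, since $h$ is increasing. For (\ref{mpr}) we have $\bar x\ge(1-\theta)v$, so the start $x_0=v$ already has error at most $q_1$.

We prove (b) and (c) for methods that are also told $v$ at the end of the first pass. This covers the last assertion, because a method given $v$ in advance is such a method with an extra, empty, first pass. It suffices to treat one dimension not exceeding the stated bound. Indeed, further states can be added as duplicates of state $1$ that are never entered. A product with the enlarged tensor is computed from one product with the original tensor, and merging the duplicates in the output does not increase the error.

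\medskip\noindent\textit{Part (b)}. Put
\[
p=\varepsilon/2,\qquad K=bk+2,\qquad N=\lceil2(k+1)K/\varepsilon^2\rceil,\qquad \kappa=p(1-p)N .
\]
Then $(k+1)N\le26bk^3/\varepsilon^2$. We will choose vectors $a_t\in[-p,1-p]^{V_t}$ orthogonal to $\one$, and use the layered tensor with
\[
v=\frac1N\Big(\one+\frac{a_1}{p}\Big),\qquad P_t=\frac1N\one\one^T+\frac1\kappa a_{t+1}a_t^T .
\]
A product of two numbers in $[-p,1-p]$ is at least $-p(1-p)$, so each $P_t$ is column-stochastic. We extend $a_t$ by zero outside $V_t$.

By (\ref{layered}), each requested product can be computed from $v$ and one of $Pz$ and $P^Tz$, where the \emph{probe} $z$ depends only on the request. For a forward product with vectors $x^{(2)},\ldots,x^{(m)}$, the probe is $\sum_Ix^{(2)}_{i_2}\cdots x^{(m)}_{i_m}e_{\ell(I)}$. For any other product it is the vector in the first mode.

After seeing the requests of pass $t$, choose $a_t$ to be a vertex of the polytope of vectors in $[-p,1-p]^{V_t}$ that are orthogonal to $\one$ and to all probes of passes $1,\ldots,t$. The polytope contains zero, so a vertex exists. After seeing the output, choose $a_{k+1}$ in the same way, orthogonal to $\one$, to all probes and to $\hat x$. A probe of pass $t$ is then orthogonal to $a_t,\ldots,a_{k+1}$. The answers in that pass therefore involve only $a_1,\ldots,a_t$. They can be given in time, and they agree with the final tensor.

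Each polytope is defined by at most $K$ equations, so at most $K$ coordinates of $a_t$ lie strictly between $-p$ and $1-p$. Writing $g=a_t+p\one\in[0,1]^{V_t}$, we have
\[
\rho_t:=\frac{\|a_t\|_2^2}{\kappa}=1-\frac1\kappa\sum_ig_i(1-g_i)\ge1-\frac{K}{4\kappa}\ge1-\frac{\varepsilon}{2(k+1)} .
\]
Direct multiplication gives $P_k\cdots P_1v=(\one+\rho_1\cdots\rho_k\,a_{k+1}/p)/N$. By Lemma \ref{fixed},
\[
\langle a_{k+1},\bar x-\hat x\rangle=\langle a_{k+1},\bar x\rangle=q_k(1-p)\rho_1\cdots\rho_{k+1}\ge(1-\varepsilon)q_k .
\]
The entries of $a_{k+1}$ lie in an interval of length one, and those of $\bar x-\hat x$ sum to zero. Hence the left side is at most $\tv(\bar x,\hat x)$.

\medskip\noindent\textit{Part (c)}. Put $D=\lceil(2bk/\varepsilon)^{C_0}\rceil$ for a large absolute constant $C_0$, and let
\[
N=D^{k+2},\qquad \zeta=1/D,\qquad J=\langle N\rangle .
\]
Draw $s_1$ and the tables $f_t$ as in Lemma \ref{path}. Let $M_t$ be the matrix whose column $s$ is $D^{-1}\sum_{i=1}^De_{f_t(s,i)}$. Use the layered tensor with $v=e_{s_1}$ and $P_t=\widetilde M_t$, smoothed independently by (\ref{smooth}). Its dimension is at most $(2bk/\varepsilon)^{Ck}$.

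On the event in (\ref{good}) this is a valid instance. We extend the method arbitrarily to answers that no valid instance produces, and fix its random bits. A pass returns $bn$ linear functionals of $\PP$. Each is the sum of a known constant, a functional of $v$, and one functional of each $W_t$. The method can thus be simulated by the observer of Lemma \ref{path} with $B=bn\le2bkN$. Since $3N^3/\zeta\le D^{11k}$, formula (\ref{Delta}) gives
\[
\Delta\le\sqrt{11bk^5(\log D)/D}.
\]

Let $\mu=M_k\cdots M_1e_{s_1}$. This is the law of $s_{k+1}$ given $s_1$ and the tables, and its support $S$ has at most $D^k$ elements. Let $L$ be the set of the $D^{k+1}$ states of $V_{k+1}$ where $\hat x$ is largest, with ties broken by index. The set $L$ is determined by the observations and is a fraction $1/D$ of the layer. Therefore
\begin{equation}\label{hit}
\E\mu(L)=\Pr(s_{k+1}\in L)\le1/D+\Delta .
\end{equation}

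Assume the event in (\ref{good}). By Lemma \ref{fixed}, $\bar x(V_{k+1})=q_k$ and $\bar x\ge q_k(1-\zeta)^k\mu$ on $V_{k+1}$. If $\hat x(V_{k+1})\ge2q_k$, the error is at least $q_k$. Otherwise every entry of $\hat x$ on $V_{k+1}\setminus L$ is at most $2q_k/D^{k+1}$, and
\[
\tv(\bar x,\hat x)\ge\bar x(S\setminus L)-\hat x(S\setminus L)\ge q_k\Big(1-\mu(L)-\frac{k+2}{D}\Big).
\]
For large $C_0$, we have $(k+2)/D\le\varepsilon/2$, the event in (\ref{good}) fails with probability at most $\varepsilon/2$, and (\ref{hit}) is at most $\varepsilon^2/4$. By Markov's inequality, $\mu(L)\le\varepsilon/2$ except with probability $\varepsilon/2$. So with probability at least $1-\varepsilon$ the instance is valid and the error is at least $(1-\varepsilon)q_k$. This holds for every value of the random bits. Averaging over them and then fixing the instance proves (c). \hfill$\Box$

\medskip
\noindent\textbf{Remark 3}. Letting $\varepsilon\to0$ shows that the minimax expected error over all dimensions is exactly $q_k$, for any fixed width $b$. For fixed $b$ and $\varepsilon$, part (b) applies up to order $n^{1/3}$ passes and part (c) up to order $\log n/\log\log n$ passes. We do not claim that these ranges are the largest possible. A short range in (c) is natural, however: for undirected graphs, polylogarithmically many products already recover a spectral approximation of the Laplacian \cite{JSS}.

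\subsection{Beyond the uniqueness threshold}

When $\eta>1$, a hidden path can be indexed by pairs of states. There are far more pairs than there are numbers in a product, and this makes polynomial dimension sufficient.

\begin{theorem}\label{super}
Let $\eta>1$, $k,b\ge1$ and $0<\varepsilon<1$. There is an absolute constant $C$ such that the following holds for $n\ge(2bk/\varepsilon)^C$. For every randomized $k$-pass method of width $b$ there is a tensor (\ref{mpr}) on which, with probability at least $1-\varepsilon$, the output is at distance at least $q_\infty-\varepsilon$ from every stationary vector.
\end{theorem}
\textit{Proof}. As before, it suffices to treat one dimension. Put $N=\lceil(2bk/\varepsilon)^{C_0}\rceil$ and $\zeta=2^{-k-1}\varepsilon$. Let each layer $V_t$, $1\le t\le k+1$, consist of two halves $V_t'$ and $V_t''$ of size $N$. Take $J=\langle N\rangle^2$ and $D=1$ in Lemma \ref{path}. Then $s_t$ names one state in each half of $V_t$, and $f_t=(f_t',f_t'')$ maps pairs to pairs.

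Let $M_t=[M_t',M_t'']$ be the $N\times2N^2$ matrix in which column $s$ of $M_t'$ is $e_{f_t'(s)}$ and column $s$ of $M_t''$ is $e_{f_t''(s)}$. Write its smoothing as $\widetilde M_t=[P_t',P_t'']$. Let $v$ put mass $\frac12$ on each state named by $s_1$. Define $\hat p_I$ as follows, where $V_t$ is the highest layer that $I$ meets.
\begin{itemize}
\item If $t\le k$ and $I$ meets both halves of $V_t$, let $s$ be the pair formed by the first entry of $I$ in each half. Then $\hat p_I$ is $\frac12P_t'e_s$ on $V_{t+1}'$ and $\frac12P_t''e_s$ on $V_{t+1}''$.
\item Otherwise $\hat p_I=e_{\ell(I)}$.
\end{itemize}

Assume the event in (\ref{good}), and let $\bar x$ be any stationary vector. Which rule applies, and which positions of $I$ it uses, depend only on the halves containing the entries. So the second rule contributes to each half a scalar multiple of the restriction of $\bar x$ to that half. Whenever the remaining contribution to a half is nonzero, the restriction of $\bar x$ is therefore a positive multiple of that contribution.

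For the halves of $V_1$ the remaining contribution comes from $(1-\theta)v$. If both halves of $V_t$ have positive mass and $t\le k$, the first rule applies in layer $t$ with positive probability, because $d\ge2$. By induction, every half has positive mass, and the conditional laws $\nu_t',\nu_t''$ on the halves satisfy
\[
\nu_{t+1}'=P_t'(\nu_t'\otimes\nu_t''),\qquad \nu_{t+1}''=P_t''(\nu_t'\otimes\nu_t'').
\]
Let $1-\xi_t$ be the smaller of the masses that $\nu_t'$ and $\nu_t''$ give to the states named by $s_t$. Then $\xi_1=0$ and $1-\xi_{t+1}\ge(1-\zeta)(1-\xi_t)^2$. Hence $\xi_{t+1}\le2\xi_t+\zeta$ and $\xi_{k+1}\le\varepsilon/2$.

The mass $q=\bar x(V_{k+1})$ is positive. It satisfies $q\ge h(q)$, since $\hat p_I$ is supported in $V_{k+1}$ whenever $I$ meets that layer. Concavity gives $h(t)>t$ for $0<t<q_\infty$, so $q\ge q_\infty$. Thus the set $S$ of the two states named by $s_{k+1}$ has
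\[
\bar x(S)\ge q_\infty-\varepsilon/2 .
\]

The tensor is affine in $v,W_1,\ldots,W_k$. So Lemma \ref{path} applies with $B=bn\le4bkN$, and (\ref{Delta}) gives
\[
\Delta\le k^2\sqrt{2b\big(k+\log(6N^3/\varepsilon)\big)/N}.
\]
A uniformly random pair receives expected mass at most $1/N$ from $\hat x$. Hence $\E\hat x(S)\le1/N+\Delta$. For large $C_0$ this is at most $\varepsilon^2/4$, and the event in (\ref{good}) fails with probability at most $\varepsilon/2$. With probability at least $1-\varepsilon$, the instance is therefore valid and $\hat x(S)\le\varepsilon/2$. Averaging as in Theorem \ref{main} completes the proof. \hfill$\Box$

\medskip
\noindent\textbf{Remark 4}. HOPM comes within $q_\infty+\varepsilon$ of every stationary vector after a number of steps independent of $n$. Theorem \ref{super} says that a small power of $n$ further passes gains at most $2\varepsilon$. It concerns the error only and gives no lower bound on the residual.

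\subsection{Optimality of AHOPM}

\begin{theorem}\label{res}
Consider problem (\ref{mpr}) with $v$ given, and let $k\ge1$.
\begin{enumerate}
\item[(a)] The output of AHOPM has residual at most $r_k$.
\item[(b)] There is an instance with $n=k+2$ on which every support-respecting $k$-pass method has residual at least $r_k$. On this instance HOPM, started at $v$, has residual $q_{k+1}$.
\item[(c)] Let $m\ge3$ and $\eta\le1$. Then $r_k\le4(q_{k+1}-q_{k+2})$. Moreover, in the dimensions given by Theorem \ref{main}, every $k$-pass method has residual at least $(1-\varepsilon)^2(q_{k+1}-q_{k+2})$ on some instance, with probability at least $1-\varepsilon$.
\end{enumerate}
In particular, at $\eta=1$ the optimal residual is of order $k^{-2}$, while that of HOPM is of order $k^{-1}$.
\end{theorem}
\textit{Proof}. Write $r=r_k$ and $t_j=1-c_j$. Then $t_0=1$, $t_{k+1}=0$ and $t_{j+1}=h(t_j)-r$.

\medskip\noindent\textit{Part (a)}. Put $u_0=0$ and $u_{j+1}=c_{j+1}x_j$. By homogeneity and (\ref{cj}),
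\[
u_{j+1}=\theta\hat\PP u_j^{\,d}+(1-\theta+r)v,\qquad 0\le j\le k .
\]
The right side is monotone in $u_j\ge0$, so $u_{j+1}\ge u_j$ by induction. Since $x_k=u_{k+1}$,
\[
x_k-T(x_k)=rv-\theta\big(\hat\PP u_{k+1}^{\,d}-\hat\PP u_k^{\,d}\big)\le rv .
\]
The residual is the sum of the positive entries of this vector, so it is at most $r$.

\medskip\noindent\textit{Part (b)}. Use the layered tensor with $k+2$ layers of one state each. After $j$ passes, a support-respecting method has seen only vectors supported in $\{1,\ldots,j+1\}$. So the tails $\tau_j=\hat x(\{j+1,\ldots,k+2\})$ of its output satisfy $\tau_0=1$ and $\tau_{k+1}=0$. If $\rho$ is the residual, (\ref{tail}) gives $\tau_{j+1}\ge h(\tau_j)-\rho$ for $0\le j\le k$. Were $\rho<r$, induction would give $\tau_j>t_j$ for all $j\ge1$, which fails at $j=k+1$.

For HOPM, $x_k$ vanishes at state $k+2$, while (\ref{tail}) shows that $T(x_k)$ has mass $q_{k+1}$ there. The residual is no larger than this, by Lemma \ref{coupling} and $\tv(x_0,x_1)\le q_1$.

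\medskip\noindent\textit{Part (c)}. Put $\psi(t)=t-h(t)$ and $\chi(t)=\psi(t)/t$. The derivative $\psi'(t)=1-\eta(1-t)^{d-1}$ is nonnegative, increasing and concave on $[0,1]$. Since $\chi(t)=\int_0^1\psi'(st)\,ds$, the function $\chi$ is positive and increasing on $(0,1]$, and
\begin{equation}\label{chi}
\chi(st)\ge s\chi(t)\quad(0<s\le1),\qquad \psi'(t)\le2\chi(t).
\end{equation}

Suppose an output has error $e$ and residual $\rho$. Lemma \ref{coupling} gives $e\le\rho+h(e)$, that is, $\rho\ge\psi(e)$. Theorem \ref{main} provides $e\ge(1-\varepsilon)q_{k+1}$. By (\ref{chi}), $\rho\ge(1-\varepsilon)^2\psi(q_{k+1})$, and $\psi(q_{k+1})=q_{k+1}-q_{k+2}$. This proves the lower bound.

For the upper bound we claim that
\begin{equation}\label{four}
\frac1{\chi(h(t))}\le4+\frac{h'(t)}{\chi(t)},\qquad 0<t\le1 .
\end{equation}
Since $h(t)=(1-\chi(t))t$, (\ref{chi}) gives $\chi(h(t))\ge(1-\chi(t))\chi(t)$. If $\chi(t)\le\frac12$, it follows that $1/\chi(h(t))\le1/\chi(t)+2$, and (\ref{four}) follows from $h'\ge1-2\chi$. If $\chi(t)>\frac12$, then either $\chi>\frac12$ on $(0,t]$, or $\chi(t^*)=\frac12$ for some $0<t^*<t$. In both cases monotonicity gives $\chi(h(t))\ge\frac14$, and (\ref{four}) holds again.

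Let $g_j=q_j-t_j$. We have $g_1=r$, and concavity of $h$ gives $g_{j+1}\ge h'(q_j)g_j+r$. As $h'(1)=0$, (\ref{four}) at $t=1$ yields $g_1\ge r/(4\chi(q_1))$. Induction with (\ref{four}) then yields $g_j\ge r/(4\chi(q_j))$ for $1\le j\le k+1$. Since $g_{k+1}=q_{k+1}$, we obtain $r\le4\psi(q_{k+1})$.

Finally, at $\eta=1$ we have $\psi(t)\sim(d-1)t^2/2$ as $t\to0$. So $q_{k+1}-q_{k+2}\sim2/((d-1)k^2)$. \hfill$\Box$

\medskip
\noindent\textbf{Remark 5}. For $\eta>1$, let $t^*>0$ maximize $h(t)-t$. If $r\le h(t^*)-t^*$, then $t_j\ge t^*$ for all $j$. Hence $r_k>\max_t(h(t)-t)>0$ for every $k$. Beyond the threshold, no support-respecting method can therefore guarantee a residual below this constant in fewer than $n-1$ passes.

\section{Numerical values}

We evaluate the bounds for $m=3$. The numbers come from the scalar recursions (\ref{gw}) and (\ref{cj}); they are worst-case values and not experimental results. Table 1 shows the residuals at the threshold. Table 2 uses the damping factors tested in \cite{YZL}. There $q_\infty=2-1/\theta$, and the constant of Remark 5 is $(2\theta-1)^2/(4\theta)$.

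\begin{table}[ht]
\centering
\caption{Worst-case residual after $k$ passes, for $\theta=1/2$.}
\begin{tabular}{lccc}
\hline
 & $k=1$ & $k=5$ & $k=10$\\
\hline
HOPM, $q_{k+1}$ & 0.375 & 0.200 & 0.129\\
AHOPM, $r_k$ & 0.232 & 0.055 & 0.022\\
Lower bound for all methods & 0.070 & 0.020 & 0.008\\
\hline
\end{tabular}
\end{table}

\begin{table}[ht]
\centering
\caption{Lower bounds beyond the threshold.}
\begin{tabular}{lccccc}
\hline
$\theta$ & 0.70 & 0.85 & 0.90 & 0.95 & 0.99\\
\hline
Error (Theorem \ref{super}) & 0.571 & 0.824 & 0.889 & 0.947 & 0.990\\
Residual (Remark 5) & 0.057 & 0.144 & 0.178 & 0.213 & 0.243\\
\hline
\end{tabular}
\end{table}

These values do not conflict with the success of extrapolation in \cite{Cipolla,YZL}. The benchmarks of \cite{YZL} have at most six states, and the multilinear PageRank runs there take more passes than there are states. Our results show that this success cannot extend to a guarantee that is uniform in the dimension.

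\section{Conclusion}

We have determined the exact minimax error for computing the stationary vector of a Markov chain of any order from tensor--vector products, and the plain power method attains it. Any proof that momentum or extrapolation lowers the error must therefore use the dimension, or structure beyond the ergodicity coefficient. For multilinear PageRank the residual can be improved, and AHOPM is an optimal way to do so in the sense of Theorem \ref{res}. For methods that are not support-respecting, we leave open the exact constant in the residual for $\eta\le1$ and a positive lower bound on the residual for $\eta>1$.

\end{document}
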